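# Training Radial Basis Function Networks without Quantum Random Access Memory

Claude

*Autonomous unpublished manuscript*

Quantum algorithms for radial basis function (RBF) networks usually take their input from a quantum random access memory (qRAM) and return a quantum state. Once the qRAM is written as a circuit and a prediction is read out, they use order $M^2$ gates for $M$ samples, as many as there are entries in the kernel matrix. We show that a speedup survives when both costs are counted. Our algorithms are ordinary quantum circuits with classical input and output, and they assume nothing about the sparsity, rank or condition number of the kernel matrix. For fixed regularization and accuracy, a Gaussian RBF network on arbitrary samples in $\mathbf R^N$ can be trained and evaluated at a new point with $\widetilde O(NM^{5/4})$ gates, and at $P\le M$ points with $\widetilde O(NM^{5/4}P^{1/4})$ gates. A classical weight vector with small residual costs $\widetilde O(NM^{3/2})$ gates. The same bounds in $M$ and $P$ hold for every kernel with efficiently preparable feature states. We prove that the exponent $3/2$ is optimal in this generality, even if qRAM is free. We also prove that a classical algorithm working from kernel values needs $\Omega(M^2)$ of them for a single prediction.

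*Keywords:* quantum algorithm, quantum machine learning, radial basis function network, kernel method, qRAM

## 1 Introduction

### 1.1 Backgrounds

RBF networks, kernel ridge regression and Gaussian process regression all fit $M$ samples by solving the same dense $M\times M$ linear system. Classically, the matrix takes $M^2$ kernel evaluations to write down. The regularized system can then be solved in time $\widetilde O(M^2+d^\omega)$, where $d$ is its effective dimension and $\omega$ is the matrix multiplication exponent [2]. The Nyström method and random features are faster when $d$ is small [3, 4], but $d$ can be of order $M$. Subquadratic matrix-vector products are available under a sparsity assumption [5].

Shao [1] asked whether quantum linear solvers remain efficient for this system. The Gaussian kernel matrix $A$ is a Gram matrix of coherent states, so $A/M$ is a density matrix. He combined density matrix exponentiation [6] with the HHL algorithm [7], and stated a cost logarithmic in $M$ and polynomial in the condition number $\kappa$.

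That estimate omits the normalization. The smallest eigenvalue of $A/M$ is at most $1/M$ whatever $\kappa$ is, and resolving it by this method takes order $M^2$ copies of the state. Moreover, $\kappa$ itself typically grows at least linearly with $M$ [8]. Block-encoding techniques [9, 10] do better, and apply the regularized inverse with $\widetilde O(\sqrt M)$ qRAM queries.

Two more obstacles are named at the end of [1]: loading the data and reading the answer. A query to a table of $M$ records takes order $M$ gates when it is written as a circuit [11]. A prediction of constant size appears as an amplitude of size about $M^{-1/2}$, and estimating it takes about $\sqrt M$ runs of the solver. The total is $\sqrt M\cdot M\cdot\sqrt M=M^2$ gates, so the speedup is lost.

Zhao et al. [12] recently removed qRAM from several learning algorithms and proved exponential savings in memory. Their results on linear systems and classification concern sparse, well-conditioned matrices. Kernel matrices generally have neither property.

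In this paper we overcome both obstacles for arbitrary kernel matrices. To our knowledge, this gives the first subquadratic gate count for kernel regression on arbitrary data with classical input, classical output and no qRAM.

### 1.2 Radial basis function networks in the circuit model

Let $\mathbf x^{(1)},\dots,\mathbf x^{(M)}$ be the samples, and let $\mathbf r\in[-1,1]^M$ be the nonzero vector of desired outputs. We take the samples as centers. For a kernel $k$ and a parameter $0<\lambda\le1$, the weight vector and the trained network are

$$\mathbf w=(A+\lambda I)^{-1}\mathbf r,\qquad f(\mathbf x)=\sum_{t=1}^M w_t\,k(\mathbf x,\mathbf x^{(t)}),\tag{1.1}$$

where $A=(k(\mathbf x^{(s)},\mathbf x^{(t)}))_{M\times M}$. The matrix is not divided by $M$. Thus $\lambda$ is the noise variance of Gaussian process regression, and constant $\lambda$ is the natural regime. The case $\lambda=0$ studied in [1] is treated in remark 1.

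We require only that $k(\mathbf x,\mathbf y)=\langle\psi_{\mathbf x}|\psi_{\mathbf y}\rangle$ is real and that there is a *feature circuit*

$$V=\sum_{\mathbf x}|\mathbf x\rangle\langle\mathbf x|\otimes V_{\mathbf x},\qquad V_{\mathbf x}|0\rangle=|\psi_{\mathbf x}\rangle.\tag{1.2}$$

Here $|\mathbf x\rangle$ is the basis state holding the bits of $\mathbf x$. Let $G$ bound both the number of gates and the number of qubits of $V$. For the Gaussian kernel $G=\widetilde O(N)$, as shown in section 2.1. Quantum kernels $|\langle\varphi_{\mathbf x}|\varphi_{\mathbf y}\rangle|^2$ are covered by taking $\psi_{\mathbf x}=\varphi_{\mathbf x}\otimes\overline{\varphi_{\mathbf x}}$.

We count all one-qubit and two-qubit gates, including those that write data into qubits. Any two qubits may interact, but the location of each gate is fixed classically. The accompanying classical work has the same order as the gate count, apart from computing certain rotation angles that do not depend on the data.

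The table gives the dependence on $M$ and $P$ for constant $\lambda$ and accuracy. The factor $G$ and logarithms are omitted. The second column is the cost of the standard qRAM approach when each query is compiled into gates.

| Output | Compiled qRAM approach | Gates here | Qubits here |
|---|---|---|---|
| One posterior variance (theorem 1) | $M^{3/2}$ | $M$ | $1$ |
| One prediction (theorem 2) | $M^2$ | $M^{5/4}$ | $M^{1/2}$ |
| $P\le M$ predictions (theorem 2) | $M^2P^{1/2}$ | $M^{5/4}P^{1/4}$ | $(MP)^{1/2}$ |
| All weights (theorem 3) | $M^{5/2}$ | $M^{3/2}$ | $M$ |

### 1.3 Basic idea of the quantum algorithms

We first express the solution of (1.1) through the reflection about the span of $M$ vectors, one for each sample. This reflection can be assembled from projections that each involve a small random block of samples, with every sample used logarithmically many times on average. This is the randomized block Kaczmarz method [13, 14], applied to the usual augmented form of ridge regression [15].

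Quantum Kaczmarz methods were introduced by Shao and Xiang [16], and a version without qRAM is given in [17]. They encode a single iterate. Run on feature states, the method of [16] would already give a state encoding the solution after about $M$ steps. Theorem 1 should be viewed as a refinement of that idea.

Our main observation is that **$S$ copies of the reflection cost only $\sqrt S$ times as much as one copy**, for $S\le M$. Take blocks of $S$ samples. Projecting against one block needs about $\sqrt S$ lookups per copy. A sorting network serves one lookup from each of the $S$ copies with about $S$ gates [18]. Since about $M/S$ blocks are needed, the total is $M\sqrt S$. Sharing the cost of a circuit among copies is known as mass production [19, 20]. Here it is the Kaczmarz method that lets us shrink the table to the number of copies.

We then arrange the readout so that it uses the copies simultaneously. An inner product can be converted into a phase [21], and the phases of parallel copies add up, as in parallel amplitude estimation [22]. Precision $M^{-1/2}$ needs $S\approx\sqrt M$, which gives $M^{5/4}$. Several outputs are read together by the gradient method of [23, 24].

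The weights raise one more difficulty. Tomography gives a small error in $\mathbf w$, but $A$ may magnify that error by a factor of $M$. We remove this loss by repeating tomography with increasing regularization. Later stages need more precision but solve easier systems, and the two effects cancel.

Throughout, $0<\epsilon<1$ is the accuracy, and the algorithms succeed with probability at least $0.9$. The notation $\widetilde O$ hides powers of $\log(MNG/\lambda\epsilon)$. An error $\eta$ is called *negligible* if it can be made smaller than any prescribed inverse polynomial in these parameters at a cost polylogarithmic in $1/\eta$. We make polynomially many calls to subroutines, so such errors can be added up and ignored. Standard tools are stated in appendix A.

We assume that $M\ge2$ is a power of two. Otherwise, add samples with label zero and feature states orthogonal to all the others, which changes no output.

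## 2 Training RBF networks by reflections

### 2.1 Coherent states and the Cayley transform

We begin with the feature circuit of the Gaussian kernel $\exp(-\|\mathbf x-\mathbf y\|^2/2\sigma^2)$. Rescale so that $\sigma=1$. The coordinates are fixed-point numbers with polylogarithmically many bits, so they lie in $2h\mathbf Z$ for some $h=2^{-b}$. For one coordinate, use the coherent state in a discrete position basis:

$$|\psi_x\rangle\ \propto\ \sum_{u\in h\mathbf Z}e^{-(u-x)^2}|u\rangle.\tag{2.1}$$

We have $(u-x)^2+(u-y)^2=2(u-\frac{x+y}2)^2+\frac12(x-y)^2$ and $\frac{x+y}2\in h\mathbf Z$. Hence $\langle\psi_x|\psi_y\rangle=e^{-(x-y)^2/2}$ exactly.

A real, finitely supported $\eta$-approximation of $|\psi_0\rangle$ can be prepared with $\mathrm{poly}(b,\log(1/\eta))$ gates [25]. Adding $x$ to the register gives $|\psi_x\rangle$, and the tensor product over the coordinates gives $G=\widetilde O(N)$. Each kernel value changes by $O(N\eta)$. Since $\|(A+\lambda I)^{-1}\|\le1/\lambda$, the effect on every output is negligible.

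Now let the kernel be arbitrary. We work in a register $\mathcal H=\mathcal F\oplus\mathbf C^M$, where $\mathcal F$ contains the feature states. A flag qubit separates feature states from indices, and unused basis states are assigned to $\mathcal F$. Let $E$ be the projector onto $\mathbf C^M$. Define $\Phi:\mathbf C^M\to\mathcal F$ by $\Phi|t\rangle=|\psi_{\mathbf x^{(t)}}\rangle$, so that $A=\Phi^\dagger\Phi$. Put

$$|u_t\rangle=\frac{|\psi_{\mathbf x^{(t)}}\rangle\oplus|t\rangle}{\sqrt2},\qquad D=\begin{bmatrix}0&\Phi\\-\Phi^\dagger&0\end{bmatrix}.\tag{2.2}$$

The state $|u_t\rangle$ can be prepared from the record $(t,\mathbf x^{(t)})$ with $\widetilde O(G)$ gates. The Gram matrix of these states is

$$(A+I)/2\succeq I/2.\tag{2.3}$$

Let $\Pi$ be the projector onto their span $\{(\Phi\mathbf v,\mathbf v):\mathbf v\in\mathbf C^M\}$. We claim that

$$W:=(I-2\Pi)(I-2E)=(I+D)(I-D)^{-1}.\tag{2.4}$$

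The inverse exists because $D$ is anti-Hermitian. For any $(\mathbf a,\mathbf v)\in\mathcal H$,

$$(I-2E)(I-D)(\mathbf a,\mathbf v)=(\mathbf a,-\Phi^\dagger\mathbf a)-(\Phi\mathbf v,\mathbf v).$$

The first vector on the right is orthogonal to the range of $\Pi$, and the second lies in it. So $I-2\Pi$ turns their difference into their sum, which is $(I+D)(\mathbf a,\mathbf v)$. This proves (2.4).

### 2.2 Implementing many reflections at once

**Proposition 1** *Except with negligible probability, and up to negligible error, $W$ or $W^\dagger$ can be applied to $S$ registers, each with its own control qubit, using*

$$\widetilde O\big(G(M\sqrt S+S\sqrt M)\big)\tag{2.5}$$

*gates and $\widetilde O(G\min\{S,M\})$ ancilla qubits. The registers may be in any joint state.*

**Proof.** When $S>M$, treat the registers $M$ at a time. So we may assume that $S\le M$ and that $S$ is a power of two. The reflection $I-2E$ costs $\widetilde O(G)$ gates per register, so it suffices to implement $I-2\Pi$.

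For a list $J=(j_1,\dots,j_S)$ of sample indices, let $\Pi_J$ project onto the span of $|u_{j_1}\rangle,\dots,|u_{j_S}\rangle$.

(1). *Random blocks.* Let the entries of $J$ be independent and uniform, and let $\mathbf v$ lie in the range of $\Pi$. By (2.3), $\sum_t|u_t\rangle\langle u_t|\succeq\Pi/2$. Thus a uniform index $j$ satisfies

$$\mathbb E\,\big\|(I-|u_j\rangle\langle u_j|)\mathbf v\big\|^2\le\Big(1-\frac1{2M}\Big)\|\mathbf v\|^2.$$

The projected vector is still in the range of $\Pi$, so this estimate can be iterated along $j_1,\dots,j_S$. The result lies in the affine space $\mathbf v+\operatorname{ran}\Pi_J$, whose shortest element is $(I-\Pi_J)\mathbf v$. Therefore

$$\mathbb E\,\|(I-\Pi_J)\mathbf v\|^2\le e^{-S/2M}\|\mathbf v\|^2.\tag{2.6}$$

Draw $T=\lceil(2M/S)\ln(M/\eta^3)\rceil$ independent lists classically, and set

$$Y=(I-\Pi_{J_T})\cdots(I-\Pi_{J_1}).$$

The operator $Y$ fixes the kernel of $\Pi$, so $Y-(I-\Pi)=Y\Pi$. Applying (2.6) repeatedly to an orthonormal basis of the range of $\Pi$ gives $\mathbb E\|Y\Pi\|_F^2\le Me^{-ST/2M}\le\eta^3$. By Markov's inequality, with probability at least $1-\eta$,

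$$\|Y-(I-\Pi)\|\le\eta.\tag{2.7}$$

(2). *One block and one register.* Prepare a uniform superposition of addresses $i\in\{1,\dots,S\}$. Look up the record $(j_i,\mathbf x^{(j_i)})$, apply the inverse of the preparation of $|u_{j_i}\rangle$ to $\mathcal H$, and undo the lookup. Projecting $\mathcal H$ onto $|0\rangle$ shows that this circuit block-encodes

$$X_J=\frac1{\sqrt S}\sum_{i=1}^S|i\rangle\langle u_{j_i}|.$$

The projector onto the kernel of $X_J$ is $I-\Pi_J$. The distinct vectors in the list have Gram matrix at least $I/2$. Repetitions only increase $X_J^\dagger X_J$ and do not change its range. So every nonzero singular value of $X_J$ is at least $\Delta=1/\sqrt{2S}$.

Singular value transformation with the polynomial (A.2) now block-encodes $I-\Pi_J$ to error $\eta/T$. It uses the above circuit and its inverse $O(\sqrt S\log(T/\eta))$ times.

(3). *One block and $S$ registers.* Run the circuit of (2) on all registers in step. Each lookup becomes a set of $S$ simultaneous lookups in one table of $S$ records, which costs $\widetilde O(SG)$ gates by (A.1). The other operations cost $\widetilde O(G)$ per register and step. Thus a block costs $\widetilde O(GS^{3/2})$, and all $T$ blocks cost $\widetilde O(GM\sqrt S)$. The lookups restore their workspace exactly, so the circuit acts as a tensor product of $S$ identical unitaries.

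(4). *Multiplying the blocks.* We reuse ancillas with the counter gadget of [26]. Give each register a counter with more than $T$ values. After each block, increase the counter unless that register's block-encoding ancillas are all zero. The counter ends at zero exactly on the branch where they were zero every time.

For each register we obtain a unitary $C$ that block-encodes a contraction $X$ with $\|X-Y\|\le\eta$. By (2.7), $\|X-(I-\Pi)\|\le2\eta$.

(5). *The reflection.* Let $R_0=2|0\rangle\langle0|-I$ act on the ancillas and the counter. Then $C^\dagger R_0C$ block-encodes $2X^\dagger X-I$, which is within $8\eta$ of the unitary $I-2\Pi$. Consequently, every unit vector $\mathbf v$ satisfies

$$\big\|C^\dagger R_0C\,|0\rangle\mathbf v-|0\rangle(I-2\Pi)\mathbf v\big\|^2\le16\eta.$$

This is an operator norm bound, so the error on $S$ registers is at most $4S\sqrt\eta$. To control one copy, it suffices to control its $R_0$. □

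### 2.3 Training the network

We now pass from $W$ to the system (1.1). Since $D^2=-\operatorname{diag}(\Phi\Phi^\dagger,A)$, the operator

$$Q:=\sqrt\lambda\,(\sqrt\lambda I-D)^{-1}=\sqrt\lambda\,(\sqrt\lambda I+D)(\lambda I-D^2)^{-1}$$

has the block form

$$Q=\begin{bmatrix}\lambda(\Phi\Phi^\dagger+\lambda I)^{-1}&\sqrt\lambda\,\Phi(A+\lambda I)^{-1}\\-\sqrt\lambda\,\Phi^\dagger(\Phi\Phi^\dagger+\lambda I)^{-1}&\lambda(A+\lambda I)^{-1}\end{bmatrix}.\tag{2.8}$$

Let $c=(1-\sqrt\lambda)/(1+\sqrt\lambda)$. From (2.4),

$$I+W=2(I-D)^{-1},\qquad I-cW=(1+c)(\sqrt\lambda I-D)(I-D)^{-1}.$$

Since $(1-c)/(1+c)=\sqrt\lambda$, it follows that

$$Q=\frac{I+W}2\sum_{j\ge0}(1-c)c^jW^j.\tag{2.9}$$

This is a convex combination of powers of $W$. As $c\le e^{-2\sqrt\lambda}$, we may truncate to $j<L$ and renormalize, with negligible error, for a power of two $L=\widetilde O(\lambda^{-1/2})$.

To block-encode the result, prepare $\sum_{j<L}c^{j/2}|j\rangle$ in normalized form, which is a product state, and a qubit $(|0\rangle+|1\rangle)/\sqrt2$. Apply $W^j$ or $W^{j+1}$ according to that qubit, and undo the preparation. This takes $L$ controlled applications of $W$. By proposition 1, $S$ parallel block-encodings of $Q$ cost

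$$\widetilde O\big(G\lambda^{-1/2}(M\sqrt S+S\sqrt M)\big)\tag{2.10}$$

gates.

Take $S=1$, and prepare $|\mathbf r\rangle=\mathbf r/\|\mathbf r\|$ with $\widetilde O(M)$ gates. The lower right block of (2.8) sends it to $\rho|\mathbf w\rangle$, where

$$\rho=\frac{\lambda\|\mathbf w\|}{\|\mathbf r\|}=\frac{\|\mathbf r-A\mathbf w\|}{\|\mathbf r\|}\ge\frac{\lambda}{M+1}.$$

The expectation of the upper left block in $|\psi_{\mathbf x}\rangle$ is $1-\mathbf k^T(A+\lambda I)^{-1}\mathbf k$, with $\mathbf k=\Phi^\dagger|\psi_{\mathbf x}\rangle$. This is the posterior variance at $\mathbf x$. Amplitude amplification and estimation [27] give the following result.

**Theorem 1** *Without qRAM, the state $|\mathbf w\rangle$ can be prepared to accuracy $\epsilon$ with an expected number*

$$\widetilde O\big(GM/(\rho\sqrt\lambda)\big)\tag{2.11}$$

*of gates. The posterior variance at a given point can be estimated to additive error $\epsilon$ with $\widetilde O(GM/(\epsilon\sqrt\lambda))$ gates. Both algorithms use $\widetilde O(G)$ qubits.*

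For the Gaussian kernel and constant $\lambda,\rho,\epsilon$, the cost is $\widetilde O(MN)$, which is the size of the input.

## 3 Classical outputs of the network

### 3.1 Reading amplitudes in parallel

Ordinary amplitude estimation makes its calls one after another, so it cannot profit from proposition 1. We use the following substitute, which combines ideas from [21–24].

**Proposition 2** *Let $\boldsymbol\theta\in[-1,1]^P$ and $0<\delta\le1/2$. Let $U_{\mathbf g}$, for $\mathbf g\in\{\pm1\}^P$, be unitaries on $q$ qubits. Suppose that*

$$\operatorname{Re}\langle0|U_{\mathbf g}|0\rangle=\mathbf g\cdot\boldsymbol\theta\tag{3.1}$$

*up to negligible error, for all but a negligible fraction of the $\mathbf g$. Then, up to negligible total variation distance, we can sample $\boldsymbol\theta+\boldsymbol\xi$, where the $\xi_i$ are independent, symmetric about zero and bounded by $\delta$.*

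*The procedure uses polylogarithmically many rounds and $\widetilde O(P+q/\delta)$ other gates. A round consists of $O(1/\delta)$ parallel controlled calls to $U_{\mathbf g}^{\pm1}$, with $\mathbf g$ held in one shared quantum register.*

**Proof.** Let $a_{\mathbf g}$ be the left side of (3.1). Averaging $U_{\mathbf g}$ and $U_{\mathbf g}^\dagger$ block-encodes the $1\times1$ Hermitian matrix $a_{\mathbf g}$. Hamiltonian simulation gives a circuit, with logarithmically many calls, whose entry between $\langle0|$ and $|0\rangle$ is negligibly far from $e^{\mathbf ia_{\mathbf g}}$. This number has modulus one, so the circuit maps $|0\rangle$ to $e^{\mathbf ia_{\mathbf g}}|0\rangle$ up to negligible error.

Put $\mathbf g$ in uniform superposition, with $|1\rangle$ standing for $g_i=1$, and run the circuit on $\ell$ work registers in parallel. Up to a global phase and negligible error, the shared register becomes

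$$\bigotimes_{i=1}^P\frac{|0\rangle+e^{\mathbf i\ell\phi_i}|1\rangle}{\sqrt2},\qquad\phi_i=2\theta_i.\tag{3.2}$$

Take logarithmically many copies for each $\ell=1,2,4,\dots,O(1/\delta)$. Kitaev's procedure [28] measures these qubits separately. It finds every phase to within $\delta$ modulo $2\pi$, except with negligible probability.

To make the errors symmetric, draw independent uniform signs $s_i$ and offsets $o_i\in[0,2\pi)$. Before measuring, use single-qubit gates to replace $\phi_i$ by $\phi_i'=s_i\phi_i+o_i$. If $\widehat\phi_i$ is the resulting estimate, then

$$s_i(\widehat\phi_i-o_i)=\phi_i+s_i(\widehat\phi_i-\phi_i')\pmod{2\pi}.\tag{3.3}$$

The angle $\phi_i'$ is uniform and independent of $s_i$. So the last term is symmetric, and these terms are independent for different $i$. Conditioning each of them to lie in $[-\delta,\delta]$ preserves both properties.

Output half of the representative of (3.3) in $(-\pi,\pi]$. No wraparound occurs, because $|\phi_i|+\delta<\pi$. □

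The work registers return to zero, so they may also be processed in batches. We always use batches of at most $M$.

### 3.2 Prediction on new data

Let $\mathbf z^{(1)},\dots,\mathbf z^{(P)}$ be arbitrary test points, with $P\le M$. By repeating points, we may assume that $P$ is a power of two. We construct unitaries satisfying (3.1).

**Step 1.** Prepare a uniform superposition over $p$, and look up $g_p$ and $\mathbf z^{(p)}$. Apply the sign $g_p$ and the feature circuit, and then undo the lookups and the superposition. This block-encodes the column vector

$$\frac{\mathbf h_{\mathbf g}}P,\qquad\text{where}\quad\mathbf h_{\mathbf g}=\sum_{p=1}^Pg_p|\psi_{\mathbf z^{(p)}}\rangle.$$

**Step 2.** For uniform $\mathbf g$, Hoeffding's inequality in Hilbert space [29] states that

$$\Pr\big[\|\mathbf h_{\mathbf g}\|>\tau\sqrt P\big]\le2e^{-\tau^2/2}.$$

Choose $\tau=\sqrt{2\ln(2/\eta)}$ and $\Gamma=\min\{P,2\tau\sqrt P\}$. If $\Gamma<P$, apply uniform amplification by the factor $P/\Gamma$. Outside the exceptional event, the amplified norm is at most $1/2$. So for all but a fraction $\eta$ of the $\mathbf g$, we block-encode $\mathbf h_{\mathbf g}/\Gamma$ with $\widetilde O(\sqrt P)$ uses of Step 1.

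**Step 3.** Let $U_{\mathbf g}$ prepare $0\oplus|\mathbf r\rangle$, apply the block-encoding of $Q$, and apply the inverse of the circuit of Step 2. The three parts use separate ancillas. By the upper right block of (2.8), equation (3.1) holds with

$$\theta_p=\frac{\sqrt\lambda\,\langle\psi_{\mathbf z^{(p)}}|\Phi(A+\lambda I)^{-1}|\mathbf r\rangle}{\Gamma}=\frac{\sqrt\lambda\,f(\mathbf z^{(p)})}{\Gamma\|\mathbf r\|}.\tag{3.4}$$

We have $|\theta_p|\le1$, since $\|Q\|\le1$ and $\Gamma\ge1$.

**Step 4.** Apply proposition 2 with $\delta=\epsilon\sqrt\lambda/(2\Gamma\sqrt M)$, and multiply its output by $\Gamma\|\mathbf r\|/\sqrt\lambda$. Since $\|\mathbf r\|\le\sqrt M$, each prediction has error at most $\epsilon$.

It remains to count the gates. A round contains

$$S=O(1/\delta)=\widetilde O\big(\epsilon^{-1}\sqrt{PM/\lambda}\big)$$

parallel calls. Preparing the copies of $|\mathbf r\rangle$ costs $\widetilde O(M+S)$. By (A.1), Steps 1 and 2 cost $\widetilde O(G\sqrt P(S+P))$ in total. As $P\le\min\{M,1/\delta\}$, both costs are dominated by (2.10). Substituting $S$ into (2.10) proves our main result.

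**Theorem 2** *Let the samples be arbitrary, with labels in $[-1,1]$, and let $P\le M$ test points be given. Without qRAM, all $P$ values of the trained network (1.1) can be computed, each to additive error $\epsilon$, with*

$$\widetilde O\left(G\,\frac{M^{5/4}P^{1/4}}{\lambda^{3/4}\epsilon^{1/2}}+G\,\frac{MP^{1/2}}{\lambda\epsilon}\right)\le\widetilde O\left(\frac{GM^{5/4}P^{1/4}}{\lambda\epsilon}\right)\tag{3.5}$$

*gates and $\widetilde O(G\min\{M,\epsilon^{-1}\sqrt{PM/\lambda}\})$ qubits. For the Gaussian kernel, $G=\widetilde O(N)$.*

The error is measured on the scale of the labels, and the bound contains no overlap or norm of the solution.

**Remark 1** Consider the unregularized system $A\mathbf w=\mathbf r$ of [1], and suppose that $A\succeq\mu I$ for a known $\mu\in(0,1]$. The matrix $R=\mu(A+\mu I)^{-1}$ is a block of (2.8) and has norm at most $1/2$. Also

$$A^{-1}=(A+\mu I)^{-1}\sum_{j\ge0}R^j.$$

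Logarithmically many terms suffice, and averaging them loses only a logarithmic factor in amplitude. So (2.11) and (3.5) hold with $\mu$ in place of $\lambda$ and with $\rho=\mu\|\mathbf w\|/\|\mathbf r\|$.

If $\mu$ is the least eigenvalue, then $\rho\ge1/\kappa$, and $\mu\ge1/\kappa$ because $\|A\|\ge1$. For the Gaussian kernel, the weight state therefore costs $\widetilde O(NM\kappa^{3/2})$ gates, and one prediction costs $\widetilde O(NM^{5/4}\kappa/\epsilon)$.

### 3.3 Computing the weights

Write $B=A+\lambda I$. We look for a classical vector $\widetilde{\mathbf w}$ with small residual $\|B\widetilde{\mathbf w}-\mathbf r\|$. Let $L$ be the least integer with $2^L\lambda\ge M$. For $0\le j\le L$, put

$$\lambda_j=2^j\lambda,\qquad\Lambda_j=\lambda_j-\lambda,\qquad\nu_j=\frac{\epsilon\|\mathbf r\|}{20(L+1)\sqrt{\lambda_jM}}.$$

Start from $\mathbf w_{-1}=0$, and perform the following steps for $j=0,\dots,L$.

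**Step 1.** Compute classically $\mathbf y_j=(\Lambda_j\mathbf w_{j-1}+\mathbf r)/\lambda_j$. If it is zero, set $\mathbf w_j=0$ and skip the other steps.

**Step 2.** Block-encode $\Phi/\sqrt M$ by mapping $|t\rangle|0\rangle$ to $|t\rangle|\psi_{\mathbf x^{(t)}}\rangle$ and applying Hadamard gates to the index. The polynomial from (A.3), with $\zeta=\lambda_j/M$, then block-encodes $\lambda_j(A+\lambda_jI)^{-1}$ using $\widetilde O(\sqrt{M/\lambda_j})$ lookups.

**Step 3.** Let $U_{\mathbf g}$ prepare $|\mathbf y_j\rangle$, apply the circuit of Step 2, and undo the preparation of $M^{-1/2}\sum_tg_t|t\rangle$. Equation (3.1) holds with $P=M$ and

$$\boldsymbol\theta=\lambda_j(A+\lambda_jI)^{-1}|\mathbf y_j\rangle/\sqrt M.$$

Apply proposition 2 with $\delta_j=\lambda\nu_j/(2\|\mathbf r\|\sqrt M)$, and multiply the output by $\sqrt M\|\mathbf y_j\|$. This gives

$$\mathbf w_j=(B+\Lambda_jI)^{-1}(\Lambda_j\mathbf w_{j-1}+\mathbf r)+\boldsymbol\xi_j.\tag{3.6}$$

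Conditioned on the earlier stages, the entries of $\boldsymbol\xi_j$ are independent and have mean zero. They are bounded by $\nu_j$ provided that $\|\mathbf y_j\|\le2\|\mathbf r\|/\lambda$.

**Proposition 3** *The bound on $\|\mathbf y_j\|$ holds at every stage, and $\mathbb E\|B\mathbf w_L-\mathbf r\|^2\le\epsilon^2\|\mathbf r\|^2/100$.*

**Proof.** Let $\mathbf e_j=\mathbf w_j-\mathbf w$ and $C_j=\Lambda_j(B+\Lambda_jI)^{-1}$. The $C_j$ are contractions that commute with one another and with $B$, and $C_0=0$. Since $B\mathbf w=\mathbf r$, equation (3.6) gives

$$\mathbf e_j=C_j\mathbf e_{j-1}+\boldsymbol\xi_j.\tag{3.7}$$

We have $\mathbf y_0=\mathbf r/\lambda$. If the bound holds up to stage $j$, then

$$\|\mathbf e_j\|\le\sqrt M\sum_{i\le j}\nu_i\le\|\mathbf r\|/\lambda.$$

Hence $\|\mathbf w_j\|\le2\|\mathbf r\|/\lambda$. The vector $\mathbf y_{j+1}$ is a convex combination of $\mathbf w_j$ and $\mathbf r/\lambda$, which completes the induction.

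Now expand (3.7). The cross terms have expectation zero, and the conditional covariance of $\boldsymbol\xi_j$ is at most $\nu_j^2I$. Thus

$$\mathbb E\|B\mathbf e_L\|^2\le\sum_{j=0}^L\nu_j^2\,\|BC_L\cdots C_{j+1}\|_F^2.\tag{3.8}$$

The diagonal entries of $A$ equal one, so $\operatorname{Tr}B\le2M$. For positive $\beta$ and $\Lambda$ we have $(\beta\Lambda/(\beta+\Lambda))^2\le\beta\Lambda/4$. For $j<L$, the squared Frobenius norm in (3.8) is therefore at most

$$\|BC_{j+1}\|_F^2\le\Lambda_{j+1}\operatorname{Tr}B/4\le\lambda_jM.$$

For $j=L$ it is $\|B\|_F^2\le4M^2\le4\lambda_LM$. So (3.8) is at most $4M\sum_j\nu_j^2\lambda_j\le\epsilon^2\|\mathbf r\|^2/100$. □

At stage $j$, a round has $S_j=O(1/\delta_j)=\widetilde O(M\sqrt{\lambda_j}/(\lambda\epsilon))$ parallel calls, and $1/\delta_j\ge M$. By (A.1), the stage costs

$$\widetilde O\Big(G\sqrt{M/\lambda_j}\,(S_j+M)\Big)=\widetilde O\big(GM^{3/2}/(\lambda\epsilon)\big),$$

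which does not depend on $j$. There are $O(\log(M/\lambda))$ stages. Markov's inequality gives the following.

**Theorem 3** *Without qRAM, a classical vector $\widetilde{\mathbf w}$ with $\|(A+\lambda I)\widetilde{\mathbf w}-\mathbf r\|\le\epsilon\|\mathbf r\|$ can be computed with*

$$\widetilde O\big(GM^{3/2}/(\lambda\epsilon)\big)\tag{3.9}$$

*gates and $\widetilde O(GM)$ qubits.*

**Remark 2** The vector $\mathbf w$ minimizes the training loss $\mathcal L(\mathbf v)=\|A\mathbf v-\mathbf r\|^2+\lambda\mathbf v^TA\mathbf v$. For $\mathbf e=\widetilde{\mathbf w}-\mathbf w$,

$$\mathcal L(\widetilde{\mathbf w})-\mathcal L(\mathbf w)=\mathbf e^TAB\mathbf e\le\|B\mathbf e\|^2\le\epsilon^2M.$$

So the output is a network whose loss per sample is within $\epsilon^2$ of the optimum. It can be used afterwards without a quantum computer.

## 4 Lower bounds

### 4.1 Quantum algorithms

Our algorithms use the feature circuit only through controlled calls to $V$ and $V^\dagger$. Among such algorithms, theorem 3 and the case $P=M$ of theorem 2 are optimal in both $M$ and $\epsilon$, up to logarithms. The proof uses the adversary method [30].

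**Theorem 4** *Let $\lambda=1$ and $\epsilon\le1/24$. Suppose that, with probability at least $2/3$, an algorithm outputs either the vector of theorem 3 or the predictions at all $M$ samples to error $\epsilon$. In the worst case it makes $\Omega(M^{3/2}/\epsilon)$ calls to $V^{\pm1}$, even if qRAM and all other gates are free.*

**Proof.** Let $M=2m$, and let the samples be the integers $1,\dots,M$. The first $m$ labels are $1$ and the others are $0$. Put

$$|\chi\rangle=\frac1{\sqrt m}\sum_{i\le m}|i\rangle,\qquad u=24\epsilon,\qquad\sin\vartheta=\frac u{\sqrt m}.$$

For a hidden string $\mathbf s\in\{\pm1\}^m$ and $i\le m$, define

$$|\psi_i\rangle=|i\rangle,\qquad|\psi_{m+i}\rangle=\cos\vartheta\,|m+i\rangle+s_i\sin\vartheta\,|\chi\rangle.$$

The unitary $V_{m+i}$ is a fixed preparation of $|m+i\rangle$, followed by the rotation through $s_i\vartheta$ in the plane of $|m+i\rangle$ and $|\chi\rangle$.

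Substitution shows that the solution of (1.1) is $w_i=\alpha$, $w_{m+i}=\beta s_i$, where

$$2\alpha+u\beta=1,\qquad u\alpha+(1+\cos^2\vartheta+u^2)\beta=0.$$

Thus $\alpha\ge1/2$ and $\beta\le-u/6=-4\epsilon$.

A vector as in theorem 3 satisfies $\|\widetilde{\mathbf w}-\mathbf w\|\le\epsilon\sqrt m$, so its signs reveal all but at most $m/16$ of the $s_i$. Accurate predictions reveal all of them, since $f(m+i)=-\beta s_i$. In either case, for uniform $\mathbf s$ and $i$, the algorithm guesses $s_i$ with probability greater than $0.6$.

Defer all measurements. Let $|\phi_{\mathbf s}\rangle$ be the current state of the algorithm, and let $\mathbf s^i$ be $\mathbf s$ with its $i$-th sign reversed. Consider

$$\Psi=\mathbb E_{\mathbf s}\sum_i|\langle\phi_{\mathbf s}|\phi_{\mathbf s^i}\rangle|,$$

which initially equals $m$.

Two equally likely states with overlap $a$ can be distinguished with probability at most $(1+\sqrt{1-|a|^2})/2$. At the end, the average of $\sqrt{1-|a|^2}$ over our pairs is therefore at least $0.2$. Since $1-|a|\ge(1-|a|^2)/2$, Jensen's inequality gives $\Psi\le0.98m$.

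Let $F_i$ project onto queries at the sample $m+i$. The oracles for $\mathbf s$ and $\mathbf s^i$ differ only on that subspace, by $2\sin\vartheta$ in norm. One call changes the overlap of the two states by at most

$$2\sin\vartheta\,\|F_i\phi_{\mathbf s}\|\,\|F_i\phi_{\mathbf s^i}\|\le\sin\vartheta\,\big(\|F_i\phi_{\mathbf s}\|^2+\|F_i\phi_{\mathbf s^i}\|^2\big).$$

Summing over $i$ and averaging over $\mathbf s$, one call changes $\Psi$ by at most $2\sin\vartheta$. So at least $m/(100\sin\vartheta)=m^{3/2}/(2400\epsilon)$ calls are needed. □

### 4.2 Classical algorithms

Lower bounds on the number of kernel evaluations are known for learning a whole model [31, 32]. The next result shows that one prediction is already as hard as reading the matrix.

**Theorem 5** *There is a constant $\epsilon>0$ with the following property. For the Gaussian kernel and $\lambda=1$, a randomized classical algorithm that sees the points only through kernel values needs $\Omega(M^2)$ of them to compute one prediction to error $\epsilon$ with probability $2/3$.*

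**Proof.** Let $M=4m$, fix a small constant $c>0$, and put $\alpha=c/\sqrt m$. Draw $Z\in\{\pm1\}^{m\times m}$ uniformly. By the standard bound on random sign matrices, the event $\mathcal E=\{\|Z\|\le3\sqrt m\}$ has probability $1-o(1)$.

On $\mathcal E$, there are orthonormal families $\{\mathbf a_j\}$ and $\{\mathbf b_i\}$ and a unit vector $\mathbf x$ such that

$$\mathbf b_i\cdot\mathbf a_j=\alpha Z_{ij},\qquad\mathbf x\cdot\mathbf a_j=0,\qquad\mathbf x\cdot\mathbf b_i=\alpha.$$

Indeed, the prescribed Gram matrix is within $4c$ of the identity. Take the samples $\pm\mathbf a_j$ with labels $\pm1$ and $\pm\mathbf b_i$ with labels $0$, and let $\sigma=1$. Every kernel value depends on at most one entry of $Z$.

By symmetry, opposite samples have opposite weights. For unit vectors,

$$k(\mathbf p,\mathbf q)-k(\mathbf p,-\mathbf q)=(2/e)\sinh(\mathbf p\cdot\mathbf q).$$

With $d=1+(2/e)\sinh1$ and $\gamma=(2/e)\sinh\alpha$, the system (1.1) becomes

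$$d\,\mathbf w_a+\gamma Z^T\mathbf w_b=\mathbf1,\qquad\gamma Z\mathbf w_a+d\,\mathbf w_b=0.$$

Put $y=\gamma/d=\Theta(c/\sqrt m)$. Solving the system gives

$$f(\mathbf x)=\gamma\mathbf1^T\mathbf w_b=-y^2\big(\mathbf1^TZ\mathbf1+\mathbf1^TR\mathbf1\big),\qquad R=Z(I-y^2Z^TZ)^{-1}-Z.$$

On $\mathcal E$ we have $\|R\|=O(c^2\sqrt m)$. Reversing the sign of a row of $Z$ preserves $\mathcal E$ and $Z^TZ$, and it reverses the same row of $R$. Therefore

$$\mathbb E\big[(\mathbf1^TR\mathbf1)^2\mid\mathcal E\big]=\mathbb E\big[\|R\mathbf1\|^2\mid\mathcal E\big]=O(c^4m^2).$$

Take $\epsilon=c^4$. By Markov's inequality, for large $m$ the algorithm yields an estimate of $\sum_{i,j}Z_{ij}$ with error $O(c^2m)$ and success probability at least $0.6$.

Suppose that it reads at most $m^2/2$ entries. The unread entries are still independent uniform signs. Their sum falls in any given interval of length $O(c^2m)$ with probability $O(c^2+1/m)$. This is a contradiction when $c$ is small and $m$ is large. □

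**Remark 3** The points in this proof have dimension of order $M$. The theorem concerns methods that work from kernel values, such as direct solvers, the conjugate gradient method and the Nyström method. It does not exclude faster classical algorithms that exploit the coordinates and the form of a particular kernel.

## 5 Conclusions

A polynomial quantum speedup for training RBF networks remains after paying for both input and output. For fixed regularization and accuracy, one prediction takes $\widetilde O(GM^{5/4})$ gates, against $\Omega(M^2)$ classical kernel evaluations. The whole trained network takes $\widetilde O(GM^{3/2})$ gates, and for general feature maps qRAM could not lower that exponent.

The bounds are asymptotic, contain several logarithmic factors, and do not charge for the distance between qubits. The main question left open concerns a single prediction. Reading the data takes order $M$ operations, and we do not know whether the exponent $5/4$ can be reduced without qRAM.

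## Appendix A: Brief overview of the standard tools

**Parallel lookups.** For a table of $T$ entries $d_1,\dots,d_T$ of $b$ bits each, the map

$$|j_1,\dots,j_S\rangle|y_1,\dots,y_S\rangle|d\rangle\mapsto|j_1,\dots,j_S\rangle|y_1\oplus d_{j_1},\dots,y_S\oplus d_{j_S}\rangle|d\rangle\tag{A.1}$$

has an exact reversible circuit with $\widetilde O((S+T)b)$ gates that restores its ancillas [18]. The circuit sorts requests and entries together, copies each entry to its requests, and undoes the sort. Addresses may coincide, and the table may be in superposition. A classical table can be loaded and processed $S$ entries at a time, so that $\widetilde O(Sb)$ qubits suffice with the same gate bound.

**Preparing a known vector.** A real unit vector in $\mathbf R^M$ is prepared by $\log M$ controlled rotations and a sign change [33]. The angles and signs form classical tables of total size $O(M)$. By (A.1), $S$ copies cost $\widetilde O(M+S)$ gates and $\widetilde O(S)$ qubits, with negligible error.

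**Singular value transformation.** A unitary *block-encodes* a matrix $X$ if $X$ is the submatrix obtained by fixing specified input and output qubits to zero. We use three results of [10]. In each, a call to the unitary or its inverse is accompanied by a number of gates linear in its width.

1. If $p$ is a real even polynomial of degree $d$ with $|p|\le1$ on $[-1,1]$, then $p(\sqrt{X^\dagger X})$ can be block-encoded with $O(d)$ calls.
2. If $\gamma>1$ and $\|\gamma X\|\le1/2$, then $\gamma X$ can be block-encoded to error $\eta$ with $O(\gamma\log(\gamma/\eta))$ calls. This is uniform amplification.
3. If $X$ is Hermitian, then $e^{\mathbf iX}$ can be block-encoded to error $\eta$ with $O(\log(1/\eta))$ calls. This is Hamiltonian simulation.

**Two polynomials.** Let $T_d$ be the Chebyshev polynomial of degree $d$. For $0<\Delta<1$, the filter [34]

$$p(t)=T_d\Big(\frac{1+\Delta^2-2t^2}{1-\Delta^2}\Big)\Big/\,T_d\Big(\frac{1+\Delta^2}{1-\Delta^2}\Big)\tag{A.2}$$

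satisfies $p(0)=1$ and $|p|\le1$ on $[-1,1]$. On $[\Delta,1]$ it satisfies $|p|\le2e^{-2d\Delta}$.

For $0<\zeta\le2$, put $a=\exp(-2\operatorname{arcsinh}\sqrt\zeta)\le e^{-\sqrt\zeta}$. The generating function of the Chebyshev polynomials gives, for $|t|\le1$,

$$\frac\zeta{\zeta+t^2}=\frac{1-a}{1+a}\Big(1+2\sum_{j\ge1}a^j\,T_j(1-2t^2)\Big).\tag{A.3}$$

The coefficients are positive and sum to one. Truncation at $j=d$ therefore gives an even polynomial bounded by one, with error at most $2a^{d+1}$. So degree $O(\zeta^{-1/2}\log(1/\eta))$ suffices for error $\eta$.
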